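# Risk-Averse Optimal Control Between Assessment Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies controlled diffusions whose costs are assessed by a nested, law invariant, coherent risk measure on a grid of mesh $h$, while the controller acts $k$ times per period or continuously. We assume bounded Lipschitz coefficients, a compact action set and Gaussian scaling of the one-step risk measures. We determine all limits of the optimal values as $h\to0$. They solve Hamilton–Jacobi–Bellman equations which, for $k\ge2$, depend on how the risk premium is distributed over the quantile levels.

The familiar equation with driver $\kappa|z|$ is the limit for all these problems if and only if some representing measures spread the Gaussian risk premium asymptotically uniformly over the levels. Otherwise one additional decision per period already changes the limit for some problem. The Entropic Value-at-Risk satisfies the criterion. The rescaled Average Value-at-Risk does not: if a riskless action is available, then $k$ decisions per period reduce its risk aversion from $\kappa$ to $\kappa/\sqrt k$.

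**Keywords:** Nested risk measures, Stochastic control, Wang transform

**Classification:** 93E20, 91G70, 49L25

## 1 Introduction

This paper asks whether the choice of the risk measure matters for optimal control when risk is assessed frequently. Risk is measured at reporting dates, but decisions are also made between these dates. We therefore nest a one-step risk measure $\rho_h$ along a grid of mesh $h$, as in Ruszczyński and Shapiro (2006), and consider

$$V_{k,h}=\inf_u\ \rho_h^{0:T}\Big(\int_0^T c(X_t,u_t)\,dt+\Psi(X_T)\Big).$$

Here $X$ is a controlled diffusion and the control is chosen $k$ times in every period. The case $k=\infty$ is continuous control.

Pichler and Schlotter (2020) first let $h\to0$ and then optimize. They arrive at the equation

$$\partial_tv+\min_u\Big\{c+b\cdot\nabla v+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2v)+\kappa\,|\sigma^\top\nabla v|\Big\}=0,\tag{1}$$

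which belongs to the class that Ruszczyński and Yao (2015) derive from $g$-expectations. The risk measure enters (1) only through the number $\kappa$. Pichler and Schlotter conclude that its choice is immaterial for dynamic programming, and they prefer the Entropic Value-at-Risk because its risk level is easy to interpret. Pichler and Schlotter (2021) extend this universality to all *divisible* families.

We show that optimizing and passing to the limit do not commute in general, and we determine exactly when they do. The results hold under Assumption 2 on the scaling, which covers all divisible families, and Assumption 9 on the control problem.

1. Along a subsequence, every family $(\rho_h)$ has a *risk profile*, a compact convex set of measures on the interval $[0,1]$ of quantile levels. For each $k$ the values then converge to the solution of a Hamilton–Jacobi–Bellman equation which we express through the profile (Theorems 14 and 15).
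2. The limit is given by (1) for all control problems if and only if the profile contains $\kappa$ times the Lebesgue measure. A single linear problem with $k=2$ detects every failure (Theorem 23).
3. The profile determines the largest coefficient $\kappa_*\le\kappa$ of risk aversion which no strategy can undercut (Theorem 20). For the Entropic Value-at-Risk, $\kappa_*=\kappa$. For the rescaled Average Value-at-Risk and for the mixtures $(1-\sqrt h)\,\mathbb E+\sqrt h\,\rho$, which include the mean semi-deviations, $\kappa_*=0$.

The reason is that a controller who acts within a period can make the loss of that period non-Gaussian. The number $\kappa$ records only the price of Gaussian losses.

Limits of nested risk measures are studied by Stadje (2010) and Madan et al. (2017), and with semigroup methods by Blessing and Kupper (2022) and Fuhrmann et al. (2026). These limit theorems do not involve a controller who minimizes within the periods. For a single period, Armstrong and Brigo (2019) and Herdegen and Khan (2022) describe when a market admits arbitrage relative to a coherent risk measure. This is the static counterpart of our test problem (12). We borrow the term *manipulation-proof* from the work of Goetzmann et al. (2007) on performance measures.

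The Lebesgue measure corresponds to the distortion of Wang (2000). Its role comes from the relation between the mean volatility of a martingale and its maximal covariance with a Gaussian, known from De Meyer (2010) and Backhoff-Veraguas et al. (2020). For the Entropic Value-at-Risk itself, the positive answer is already suggested by its monotonicity under refinement of the grid, cf. Pichler and Schlotter (2020, Theorem 12).

**Outline of the paper.** Section 2 introduces the risk profile. Section 3 derives the limiting equations. Section 4 characterizes the manipulation-proof risk measures. Two proofs which follow standard lines are in the appendix.

## 2 Notation and preliminaries

We work on the Wiener space with an $m$-dimensional Brownian motion $W$ and its filtration $(\mathcal F_t)$. The variable $N$ is standard normal with density $\varphi$ and distribution function $\Phi$. The function $I:=\varphi\circ\Phi^{-1}$ vanishes at $0$ and $1$ and satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. Moreover, $\min(\alpha,1-\alpha)/I(\alpha)\to0$ at both endpoints.

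We write $F_Y$ for the distribution function of $Y$, $\le_{cx}$ for the convex order and $\mathrm{Leb}$ for the Lebesgue measure on $[0,1]$. The step size $h=T/n$ runs through a sequence tending to zero, and $t_i:=ih$.

### 2.1 Nested risk measures

The Average Value-at-Risk is

$$\mathrm{AV@R}_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1F_Y^{-1}(p)\,dp=\frac{1}{1-\alpha}\max\{\mathbb E\,YZ:\ 0\le Z\le1,\ \mathbb EZ=1-\alpha\},$$

with $\mathrm{AV@R}_1=\operatorname{ess\,sup}$. By Kusuoka (2001) and Jouini et al. (2006), every law invariant, coherent risk measure on $L^\infty$ has the form

$$\rho_h(Y)=\sup_{\mu\in\mathcal K_h}\int\mathrm{AV@R}_\alpha(Y)\,\mu(d\alpha)\tag{2}$$

for a convex set $\mathcal K_h$ of probability measures on $[0,1]$. We fix such a set for each $h$. Formula (2) defines $\rho_h(Y)\in[\mathbb EY,\infty]$ whenever the negative part of $Y$ is integrable.

**Definition 1** (Nested risk measure). The conditional risk $\rho_h(Y\mid\mathcal F_t)$ is $\rho_h$ applied to the conditional law of $Y$. For $\mathcal F_T$-measurable $Y$ we set $\rho_h^{T:T}(Y):=Y$ and $\rho_h^{t_i:T}(Y):=\rho_h\big(\rho_h^{t_{i+1}:T}(Y)\mid\mathcal F_{t_i}\big)$.

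**Assumption 2** (Gaussian scaling). *As $h\to0$,*

$$\kappa_h:=\rho_h(N)/\sqrt h\to\kappa\in[0,\infty)\qquad\text{and}\qquad\rho_h(N^2)\to1 .$$

This says that the risk generator of Brownian motion agrees with $\frac12f''+\kappa|f'|$ at the origin for the two functions $f(x)=x$ and $f(x)=x^2$. The assumption is in force throughout. We discard the finitely many $h$ with $\rho_h(N^2)=\infty$.

**Lemma 3.** *For every $C$, we have $\rho_h(Y)-\mathbb EY\to0$ uniformly among all $Y$ which satisfy $\|Y\|_q\le Cq$ for all $q\ge1$.*

*Proof.* Hölder's inequality gives

$$\mathrm{AV@R}_\alpha(Y)\le e\,\|Y\|_q\qquad\text{for }q=1+\log\tfrac1{1-\alpha}.\tag{3}$$

The function $\mathrm{AV@R}_\alpha(N^2)-1$ is continuous and positive on $(0,1)$, and it is asymptotic to $2\log\frac1{1-\alpha}$ as $\alpha\to1$. For $\delta\in(0,\frac12)$ there is hence a constant $C_\delta$ with $\mathrm{AV@R}_\alpha(Y)-\mathbb EY\le C_\delta\,(\mathrm{AV@R}_\alpha(N^2)-1)$ for all $\alpha\ge\delta$. For $\alpha<\delta$ the left side is at most $\|Y\|_2\sqrt{\alpha/(1-\alpha)}$ by the Cauchy–Schwarz inequality. Thus

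$$0\le\rho_h(Y)-\mathbb EY\le2C\sqrt{2\delta}+C_\delta\,(\rho_h(N^2)-1).$$

Let $h\to0$ and then $\delta\to0$. □

### 2.2 The risk profile

Set $a(\alpha):=\mathrm{AV@R}_\alpha(N)=I(\alpha)/(1-\alpha)$. This function is increasing, and $a(\alpha)\sim\sqrt{2\log\frac1{1-\alpha}}$ as $\alpha\to1$.

**Definition 4** (Implied volatility). For $Y\in L^1$ and $\alpha\in(0,1)$ let

$$R_\alpha(Y):=\frac{\mathrm{AV@R}_\alpha(Y)-\mathbb EY}{a(\alpha)}=\frac1{I(\alpha)}\int_\alpha^1\big(F_Y^{-1}(p)-\mathbb EY\big)\,dp .$$

For Gaussian $Y$ this is the standard deviation, at every level $\alpha$.

**Lemma 5.**

*(i) $R_\alpha$ is nonnegative, sublinear and monotone in the convex order. Further, $R_\alpha(-Y)=R_{1-\alpha}(Y)$, and $\alpha\mapsto I(\alpha)R_\alpha(Y)$ is concave.*

*(ii) Let $\theta$ be progressively measurable with $z_-\le|\theta|\le z_+$ for constants $z_\pm\ge0$, and let $\tau\le1$ be a stopping time. Conditionally on $\mathcal F_\tau$,*

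$$z_-\sqrt{1-\tau}\,N\le_{cx}\int_\tau^1\theta\cdot dW\le_{cx}z_+\sqrt{1-\tau}\,N,$$

*where $N$ is independent of $\mathcal F_\tau$. In particular, $z_-\le R_\alpha(\int_0^1\theta\cdot dW)\le z_+$.*

*(iii) Let $C\ge1$ and $K,S\ge0$. If $\mathbb EY=0$ and $P(|Y|>K+Sy)\le Ce^{-y^2/2}$ for all $y\ge0$, then $R_\alpha(Y)\le S+(K+S)\,\omega_C(\alpha)$. Here $\omega_C$ depends only on $C$ and tends to zero as $\alpha\to0$ and as $\alpha\to1$.*

*Proof.* Part (i) follows from the definition. Part (ii) is the comparison of Hajek (1985). For smooth convex $f$ with bounded derivatives, the function $\psi(s,y)=\mathbb Ef(y+z_\pm\sqrt{1-s}\,N)$ is convex in $y$ and solves $\psi_s+\frac12z_\pm^2\psi_{yy}=0$. By Itô's formula, $\psi(s,\int_\tau^s\theta\cdot dW)$ is a submartingale for $z_-$ and a supermartingale for $z_+$.

In (iii) we have $F_Y^{-1}(p)\le K+S\sqrt{2\log(C/(1-p))}$. Jensen's inequality yields $\mathrm{AV@R}_\alpha(Y)\le K+S\sqrt{2+2\log(C/(1-\alpha))}$. Dividing by $a(\alpha)$ settles $\alpha\to1$. For $\alpha\to0$ consider $-Y$. □

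No $\mu\in\mathcal K_h$ charges the level $1$, because $\rho_h(N)<\infty$. Let $\mathcal N_h$ be the set of the measures $\nu(d\alpha)=h^{-1/2}a(\alpha)\,\mu(d\alpha)$ on $(0,1)$, where $\mu\in\mathcal K_h$. Then

$$\rho_h(Y)=\mathbb EY+\sqrt h\,D_h(Y),\qquad D_h(Y):=\sup_{\nu\in\mathcal N_h}\int R_\alpha(Y)\,\nu(d\alpha),\tag{4}$$

and $\kappa_h$ is the supremum of the masses in $\mathcal N_h$.

**Definition 6** (Risk profile). Regard $\mathcal N_h$ as a subset of the compact metrizable space of measures on $[0,1]$ with mass at most $\sup_h\kappa_h$, equipped with weak convergence. The family $(\rho_h)$ has the *risk profile* $\mathcal N$ if the closures of $\mathcal N_h$ converge to $\mathcal N$ in the Hausdorff distance.

*Remark 7.* By compactness, every subsequence has a further subsequence with a profile. A profile is compact and convex, and its largest mass is $\kappa$. Moreover,

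$$\sup_{\nu\in\mathcal N_h}\int g\,d\nu\to\max_{\nu\in\mathcal N}\int g\,d\nu\quad\text{uniformly for $g$ in compact subsets of }C[0,1].\tag{5}$$

Conversely, every nonempty compact convex set of measures on $[0,1]$ is a profile. Indeed, push its elements forward under the projection onto $[\varepsilon_h,1-\varepsilon_h]$, multiply them by $\sqrt h/a$ and put the missing probability at $0$. Assumption 2 holds if $\varepsilon_h\to0$ slowly enough.

**Example 8.** The following families satisfy Assumption 2.

(a) The *rescaled Average Value-at-Risk* of Pichler and Schlotter (2020, Theorem 27) is $\rho_h=\mathrm{AV@R}_{\alpha_h}$, where $\alpha_h\to0$ solves $I(\alpha_h)=\kappa\sqrt h$. Here $\rho_h(N^2)\le1/(1-\alpha_h)$, and the profile is $\{\kappa\delta_0\}$.

(b) A *mixture* is $\rho_h=(1-w\sqrt h)\,\mathbb E+w\sqrt h\,\rho$, where $w>0$ and $\rho$ is law invariant and coherent with $\rho(N^2)<\infty$. This is the square root scaling of Stadje (2010) in the coherent case. The set $\mathcal N_h$ does not depend on $h$.

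(c) The *Entropic Value-at-Risk* (Ahmadi-Javid, 2012) at level $\beta h$ is

$$\mathrm{EV@R}_{\beta h}(Y)=\sup\{\mathbb E\,YZ:\ Z\ge0,\ \mathbb EZ=1,\ \mathbb EZ\log Z\le\beta h\}.$$

It has $\kappa_h=\sqrt{2\beta}$. The bound $\mathrm{EV@R}_{\beta h}(N^2)\le(\beta h+\log\mathbb Ee^{sN^2})/s$ with $s=\sqrt h$ gives the second condition.

(d) The *Wang transform* is $\rho_h(Y)=\int_0^1F_Y^{-1}(\alpha)\,s_h(\alpha)\,d\alpha$ with $s_h=\exp(\kappa\sqrt h\,\Phi^{-1}-\kappa^2h/2)$. The density $s_h$ has entropy $\kappa^2h/2$, so that $\rho_h\le\mathrm{EV@R}_{\kappa^2h/2}$. The representing measure is $(1-\alpha)s_h'(\alpha)\,d\alpha$. Hence $\mathcal N_h=\{\kappa\,s_h(\alpha)\,d\alpha\}$, and the profile is $\{\kappa\,\mathrm{Leb}\}$.

## 3 The risk-averse control problem

The state in $\mathbb R^d$ follows $dX_s=b(X_s,u_s)\,ds+\sigma(X_s,u_s)\,dW_s$. By a *control problem* we mean data which satisfy the following conditions.

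**Assumption 9.** *The action set $U$ is a compact metric space. The functions $b$, $\sigma$ and $c$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The terminal cost $\Psi$ is uniformly continuous.*

Fix $k\in\{1,2,\dots,\infty\}$. A control started at a grid point $t$ is *admissible* if it is progressively measurable for the increments of $W$ after $t$ and, for finite $k$, constant on each interval $[jh/k,(j+1)h/k)$. With $X_t=x$, the optimal value is

$$V_{k,h}(t,x):=\inf_u\rho_h^{t:T}\Big(\int_t^Tc(X_s,u_s)\,ds+\Psi(X_T)\Big).$$

With $X_0=x$, the one-period operator is $\mathcal T_hf(x):=\inf_u\rho_h\big(\int_0^hc(X_s,u_s)\,ds+f(X_h)\big)$. It is monotone and commutes with adding constants.

**Lemma 10** (Dynamic programming principle). *The operator $\mathcal T_h$ preserves uniform continuity, and $V_{k,h}(t_i,\cdot)=\mathcal T_h^{\,n-i}\Psi$.*

The proof is in the appendix.

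### 3.1 The risk generator

Let $\mathcal U_k$ be the set of admissible controls for a single period of length one. For $\ell\in C(U)$, $z\in C(U;\mathbb R^m)$ and $u\in\mathcal U_k$ define

$$M^u:=\int_0^1z(u_s)\cdot dW_s,\qquad G_{k,h}(\ell,z):=\inf_{u\in\mathcal U_k}\Big\{\mathbb E\int_0^1\ell(u_s)\,ds+D_h(M^u)\Big\}.$$

Sublinearity of $D_h$ and Lemma 5(ii) give

$$G_{k,h}(\ell,z)-G_{k,h}(\ell',z')\le\max_U(\ell-\ell')+\kappa_h\max_U|z-z'|.\tag{6}$$

For a smooth function $f$ we write

$$\ell^f_x(u):=c(x,u)+b(x,u)\cdot\nabla f(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,u)\nabla^2f(x)\big),\qquad z_x^f(u):=\sigma(x,u)^\top\nabla f(x).$$

**Proposition 11** (Risk generator). *If the derivatives of $f$ of orders one to three are bounded by $L$, then*

$$\mathcal T_hf(x)=f(x)+h\,G_{k,h}(\ell_x^f,z_x^f)+o(h).$$

*For fixed $L$ the error is uniform in $x$ and $f$.*

*Proof.* By Itô's formula,

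$$\int_0^hc(X_s,u_s)\,ds+f(X_h)-f(x)=\int_0^hz_x^f(u_s)\cdot dW_s+h\,\Xi,$$

where

$$\Xi=\frac1h\int_0^h\ell^f_{X_s}(u_s)\,ds+\frac1h\int_0^h\big(z^f_{X_s}-z^f_x\big)(u_s)\cdot dW_s .$$

The functions $\ell^f_x$ and $z^f_x$ are bounded and Lipschitz in $x$. The Burkholder–Davis–Gundy inequality for continuous martingales holds in $L^q$, $q\ge2$, with a constant of order $\sqrt q$. Applying it twice gives $\|X_s-x\|_q\le C\sqrt{qh}$ and then $\|\Xi\|_q\le Cq$. Further, $\mathbb E\,\Xi=\frac1h\mathbb E\int_0^h\ell_x^f(u_s)\,ds+O(\sqrt h)$.

Lemma 3 shows $\rho_h(\pm\Xi)=\pm\mathbb E\,\Xi+o(1)$. By subadditivity, the risk of the left side of the first display is therefore

$$\mathbb E\int_0^h\ell_x^f(u_s)\,ds+\rho_h\Big(\int_0^hz_x^f(u_s)\cdot dW_s\Big)+o(h),$$

uniformly in $u$, $x$ and $f$. Brownian scaling and (4) yield the assertion. □

### 3.2 The limit of the risk generator

The profile may charge the levels $0$ and $1$, where $R_\alpha$ is not defined. The correct value there is not the limit of $R_\alpha(M^u)$, because the controller can cut the tails of $M^u$ at almost no cost. Let $u_*\in U$ minimize $|z|$ and put $z_*:=|z(u_*)|$.

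**Definition 12** (Tail volatility). For $k=\infty$ let $S(u):=z_*$. For finite $k$, let $u_j$ be the action on $[j/k,(j+1)/k)$ and

$$S(u):=\max_{0\le j<k}\sqrt{\frac{\operatorname{ess\,sup}|z(u_j)|^2+(k-1-j)\,z_*^2}{k}} .$$

Set $\bar R_\alpha(u):=R_\alpha(M^u)$ for $\alpha\in(0,1)$ and $\bar R_0(u):=\bar R_1(u):=S(u)$.

**Lemma 13** (Cutting the tails). *Fix $k$, $z$ and $\eta\in(0,1)$. For every $u\in\mathcal U_k$ there are a control $u^\eta\in\mathcal U_k$ and a function $g_u\in C[0,1]$ with*

$$\bar R_\alpha(u^\eta)\le g_u(\alpha)\le\bar R_\alpha(u)\qquad\text{for all }\alpha\in[0,1].$$

*The family $(g_u)_{u\in\mathcal U_k}$ is bounded and equicontinuous, and $P(u^\eta\ne u)\le C_k\,\eta$ for a constant $C_k$ depending only on $k$.*

*Proof.* We may assume $z^*:=\max|z|>0$. Let $M_s:=\int_0^sz(u)\cdot dW$ and $K:=z^*/\sqrt\eta$. Doob's inequality gives $P(\sup_s|M_s|\ge K)\le\eta$.

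The control $u^\eta$ follows $u$ up to a stopping time $\tau$ and equals $u_*$ afterwards. By Lemma 5(ii), $M^{u^\eta}\le_{cx}M^u$. We construct $\tau$ and a number $S_\eta\le z^*$, both depending on $u$, such that

$$S(u^\eta)\le S_\eta\le S(u),\qquad R_\alpha(M^{u^\eta})\le S_\eta+o(1),\qquad R_\alpha(M^u)\ge S_\eta-o(1)\tag{7}$$

as $\alpha\to0$ and as $\alpha\to1$, uniformly in $u$.

*The case $k=\infty$.* Let $\tau:=\inf\{s:|M_s|\ge K\}\wedge1$ and $S_\eta:=z_*$. Then $P(|M^{u^\eta}|>K+z_*y)\le2e^{-y^2/2}$. Thus (7) follows from Lemma 5(ii) and (iii).

*The case $k<\infty$.* Let $a_j:=\inf\{y:P(|z(u_j)|>y)\le\eta\}$, so that

$$P(|z(u_j)|>a_j)\le\eta\le P(|z(u_j)|\ge a_j).$$

Put $S_\eta^2:=\max_j\big(a_j^2+(k-1-j)z_*^2\big)/k$. Let $\tau$ be the first time $j/k<1$ with $|M_{j/k}|\ge K$ or $|z(u_j)|>a_j$, and $\tau:=1$ if there is none. Then $P(\tau<1)\le(k+1)\eta$, and $\tau>0$ because $u_0$ is deterministic. We have $|z(u^\eta_j)|\le a_j\le\operatorname{ess\,sup}|z(u_j)|$, which gives the first part of (7).

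Define

$$\Gamma_j:=z(u_j)\cdot\big(W_{(j+1)/k}-W_{j/k}\big)+z(u_*)\cdot\big(W_1-W_{(j+1)/k}\big).$$

Given $\mathcal F_{j/k}$, this variable is centered Gaussian with variance $(|z(u_j)|^2+(k-1-j)z_*^2)/k$. On the event $\{\tau=(j+1)/k\}$ we have $M^{u^\eta}=M_{j/k}+\Gamma_j$, with $|M_{j/k}|<K$ and $|z(u_j)|\le a_j$. Hence

$$P(|M^{u^\eta}|>K+S_\eta y)\le\sum_jP\big(|\Gamma_j|>S_\eta y,\ |z(u_j)|\le a_j\big)\le2k\,e^{-y^2/2}.$$

Lemma 5(iii) gives the second part of (7).

For the third part let $j$ attain the maximum in $S_\eta$, and let $A:=\{|z(u_j)|\ge a_j\}$. By Lemma 5(ii), $M_{j/k}+\Gamma_j\le_{cx}M^u$. Write $\Gamma_j=\Sigma N$, where $\Sigma\ge0$ is $\mathcal F_{j/k}$-measurable and $N$ is independent of $\mathcal F_{j/k}$. On $A$ we have $\Sigma\ge S_\eta$, and $|\mathbb E[M_{j/k}\mid A]|\le z^*/\sqrt{P(A)}\le K$.

For $1-\alpha<\eta$ choose $y$ such that $A\cap\{N>y\}$ has probability $1-\alpha$. The Average Value-at-Risk dominates the conditional mean on any event of this probability, so

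$$\mathrm{AV@R}_\alpha(M^u)\ge-K+S_\eta\,a\Big(1-\frac{1-\alpha}{P(A)}\Big)\ge-K+S_\eta\,a\Big(1-\frac{1-\alpha}\eta\Big).$$

After division by $a(\alpha)$, the right side tends to $S_\eta$ as $\alpha\to1$, uniformly in $u$. The same argument for $-M^u$ covers $\alpha\to0$.

*Construction of $g_u$.* Set $g_u(0):=g_u(1):=S_\eta$ and

$$g_u(\alpha):=\max\big\{R_\alpha(M^{u^\eta}),\ \min\{R_\alpha(M^u),S_\eta\}\big\},\qquad0<\alpha<1.$$

The asserted inequalities follow from $M^{u^\eta}\le_{cx}M^u$ and the first part of (7). The other two parts give equicontinuity at the endpoints. For every control, $I(\alpha)R_\alpha(M^u)$ is concave and lies between $0$ and $z^*I(\alpha)$. This gives equicontinuity in the interior. □

**Theorem 14** (Limiting risk generator). *Let $(\rho_h)$ have the risk profile $\mathcal N$. For every $k\le\infty$, $G_{k,h}(\ell,z)$ converges to*

$$G_k(\ell,z):=\inf_{u\in\mathcal U_k}\Big\{\mathbb E\int_0^1\ell(u_s)\,ds+\sup_{\nu\in\mathcal N}\int_{[0,1]}\bar R_\alpha(u)\,\nu(d\alpha)\Big\}.\tag{8}$$

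*Proof.* Denote the supremum in (8) by $\bar D(u)$ and fix $\eta$. By the Arzelà–Ascoli theorem, the error $\varepsilon_h$ in (5) tends to zero uniformly over the functions $g_u$. Lemma 13 then gives

$$D_h(M^{u^\eta})\le\bar D(u)+\varepsilon_h\qquad\text{and}\qquad\bar D(u^\eta)\le D_h(M^u)+\varepsilon_h$$

for all $u$. Consequently $|G_{k,h}(\ell,z)-G_k(\ell,z)|\le2C_k\eta\max|\ell|+\varepsilon_h$. Let $h\to0$ and then $\eta\to0$. □

### 3.3 Hamilton–Jacobi–Bellman equations

**Theorem 15** (Limit of the optimal values). *Suppose that Assumptions 2 and 9 hold and that $(\rho_h)$ has a risk profile. For every $k\le\infty$, the values $V_{k,h}$ converge locally uniformly to a continuous function $V_k$. It is the unique viscosity solution of*

$$\partial_tV(t,x)+G_k\big(\ell_x^{V(t,\cdot)},z_x^{V(t,\cdot)}\big)=0,\qquad V(T,\cdot)=\Psi,\tag{9}$$

*for which $V-\Psi$ is bounded.*

Given Proposition 11 and Theorem 14, the proof follows the method of Barles and Souganidis (1991). It is in the appendix, together with the comparison principle.

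For $k=1$ the controls in (8) are constant, so $G_1(\ell,z)=\min_U(\ell+\kappa|z|)$ and (9) is equation (1). We write $v_\lambda$ for the solution of (1) with $\lambda$ in place of $\kappa$ and terminal value $\Psi$. Thus

$$V_\infty\le V_k\le V_1=v_\kappa .$$

**Corollary 16** (Average Value-at-Risk). *For the rescaled Average Value-at-Risk,*

$$G_\infty(\ell,z)=\min_U\ell+\kappa\min_U|z|.$$

*If for every $x$ some action has $\sigma(x,u)=0$, then $V_k=v_{\kappa/\sqrt k}$ for finite $k$, and $V_\infty$ is the risk-neutral value $v_0$.*

*Proof.* The profile is $\{\kappa\delta_0\}$, so the risk term in (8) is $\kappa S(u)$. This settles $k=\infty$. If $k$ is finite and $z_*=0$, then $S(u)\ge k^{-1/2}\,\mathbb E\int_0^1|z(u_s)|\,ds$, with equality for constant controls. □

The two minima in $G_\infty$ are taken separately. In the limit, the controller uses the action with the best expected cost and pays the risk premium of the safest action.

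**Example 17** (Mean semi-deviation). Consider the mixture $\rho_h(Y)=\mathbb EY+w\sqrt h\,\mathbb E|Y-\mathbb EY|$, for which $\kappa=w\sqrt{2/\pi}$. Let $m=1$, $U=[0,\lambda]$, $dX=u\,(dW-\lambda\,dt)$, $c=u^2/2$ and $\Psi(x)=x$. Then

$$V_1(t,x)=x-\frac{T-t}2\,(\lambda-\kappa)_+^2,\qquad V_\infty(t,x)=x-\frac{T-t}2\,\mathbb E\,(\lambda|N|-w)_+^2 .$$

Indeed, with $M=M^u$ the objective in $G_{\infty,h}$ equals $\mathbb E\big[-\lambda W_1M+\frac12M^2+w|M|\big]$. The pointwise minimizer is $M=\operatorname{sign}(W_1)(\lambda|W_1|-w)_+$. It is centered and its slope in $W_1$ lies in $[0,\lambda]$, so an admissible control attains it. For $0<\lambda\le\kappa$, equation (1) advises taking no position, whereas the continuous controller gains at a positive rate.

## 4 Manipulation-proof risk measures

We now compare (9) with (1). In Sections 4.1 and 4.2 the family $(\rho_h)$ has the risk profile $\mathcal N$.

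### 4.1 The guaranteed risk aversion

For a measure $\nu$ on $[0,1]$ define the concave function

$$\gamma_\nu(p):=\int_{(0,1)}\frac{\min(\alpha,p)-\alpha p}{I(\alpha)}\,\nu(d\alpha),\qquad p\in[0,1].$$

The integrand tends to zero at both endpoints, so $\gamma_\nu(p)$ is weakly continuous in $\nu$. The numerator is the Green function of the interval. Hence $-\gamma_\nu''=\nu/I$ on $(0,1)$, and $\gamma_{\mathrm{Leb}}=I$.

We have $I(\alpha)R_\alpha(Y)=\int_{\mathbb R}\big(\min(\alpha,F_Y(y))-\alpha F_Y(y)\big)\,dy$. Fubini's theorem thus gives

$$\int_{(0,1)}R_\alpha(Y)\,\nu(d\alpha)=\int_{\mathbb R}\gamma_\nu(F_Y(y))\,dy.\tag{10}$$

**Definition 18.** The *guaranteed risk aversion* is $\kappa_*:=\max\{\lambda\ge0:\ \gamma_\nu\ge\lambda I\text{ for some }\nu\in\mathcal N\}$.

**Lemma 19.** *The maximum is attained and $\kappa_*\le\kappa$. Equality holds if and only if $\kappa\,\mathrm{Leb}\in\mathcal N$.*

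*Proof.* If $\gamma_\nu\ge\lambda I$, then (10) with $Y=N$ gives $\kappa\ge\nu((0,1))=\int\gamma_\nu(\Phi(y))\,dy\ge\lambda$. Compactness of $\mathcal N$ gives attainment. For $\lambda=\kappa$ both inequalities are equalities. Then $\nu$ has no mass at the endpoints and $\gamma_\nu=\kappa I$, so $\nu=-I\gamma_\nu''=\kappa\,\mathrm{Leb}$. The converse follows from $\gamma_{\mathrm{Leb}}=I$. □

For $Y\in L^2(\mathcal F_T)$, the $g$-expectation with driver $\lambda|z|$ is

$$\mathcal E_\lambda(Y)=\max_{|\theta|=1}\mathbb E\Big[Y\exp\Big(\lambda\int_0^T\theta\cdot dW-\frac{\lambda^2T}2\Big)\Big].\tag{11}$$

The maximum is over progressively measurable unit vectors $\theta$. It is attained at the direction of the martingale integrand of the backward equation, see El Karoui et al. (1997).

Our *test problem* is a bounded position in an asset with Sharpe ratio $\lambda$:

$$U=[0,1],\qquad dX_t=u_t\,(dW^1_t-\lambda\,dt),\qquad c=0,\qquad\Psi(x)=x.\tag{12}$$

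By uniqueness in Theorem 15, $V_k(t,x)=x+(T-t)\,G_k(\ell,z)$ with $\ell(u)=-\lambda u$ and $z(u)=(u,0,\dots,0)$. Further, $v_\lambda(t,x)=x$.

**Theorem 20.** *For $\lambda\ge0$ the following are equivalent.*

*(i) $\lambda\le\kappa_*$.*

*(ii) There are $\varepsilon_h\to0$ such that $\rho_h^{0:T}(Y)\ge\mathcal E_\lambda(Y)-\varepsilon_h\|Y\|_2$ for all $Y\in L^2(\mathcal F_T)$.*

*(iii) $V_k\ge v_\lambda$ for every control problem and every $k\le\infty$.*

*(iv) $V_\infty(0,0)=0$ in the test problem (12).*

Statement (ii) is not restricted to Markovian costs or bounded controls.

*Proof.* We use the following consequence of the Hardy–Littlewood inequality. Let $\gamma$ be concave with $0\le\gamma\le\lambda I$, and put $\zeta:=-\gamma'$. Then $\int_p^1\zeta\le\int_p^1\lambda\Phi^{-1}$, with equality for $p=0$. So $\zeta\le_{cx}\lambda\Phi^{-1}$ and $\|\zeta\|_2\le\lambda$. For $Y\in L^2$ and any standard normal $N$ on the same space,

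$$\mathbb E\big[Y\zeta(\Phi(N))\big]\le\int_0^1F_Y^{-1}(p)\,\zeta(p)\,dp=\int_{\mathbb R}\gamma(F_Y(y))\,dy.\tag{13}$$

*(i) implies (ii).* Choose $\nu\in\mathcal N$ with $\gamma_\nu\ge\lambda I$, and $\nu_h\in\mathcal N_h$ with $\nu_h\to\nu$. The concave functions $\gamma_h:=\min(\gamma_{\nu_h},\lambda I)$ converge pointwise to $\lambda I$. Thus $\zeta_h:=-\gamma_h'$ converges to $\lambda\Phi^{-1}$ almost everywhere. Since $\|\zeta_h\|_2\le\lambda$, it converges in $L^2(0,1)$ as well.

Let $\theta$ attain (11). The variables $N_i:=h^{-1/2}\int_{t_i}^{t_{i+1}}\theta\cdot dW$ are standard normal and independent of $\mathcal F_{t_i}$. Set

$$L_i:=1+\sqrt h\,\zeta_h(\Phi(N_i)),\qquad L_i':=\exp\big(\lambda\sqrt h\,N_i-\lambda^2h/2\big).$$

By (4), (10) and (13), we have $\rho_h(Y'\mid\mathcal F_{t_i})\ge\mathbb E[L_iY'\mid\mathcal F_{t_i}]$ for all $Y'\in L^2$, and the right side is again in $L^2$. Backward induction and the monotonicity of $\rho_h$ give

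$$\rho_h^{0:T}(Y)\ge\mathbb E\Big[Y\prod_iL_i\Big]\ge\mathcal E_\lambda(Y)-\varepsilon_h\|Y\|_2,\qquad\varepsilon_h:=\Big\|\prod_iL_i-\prod_iL_i'\Big\|_2 .$$

By independence,

$$\varepsilon_h^2=(\mathbb EL_0^2)^n-2(\mathbb EL_0L_0')^n+(\mathbb EL_0'^2)^n,$$

which does not depend on $Y$. Both $(L_0-1)/\sqrt h$ and $(L_0'-1)/\sqrt h$ are centered and differ from $\lambda N_0$ by $o(1)$ in $L^2$. Each of the three expectations is therefore $1+\lambda^2h+o(h)$. All three powers tend to $e^{\lambda^2T}$, so $\varepsilon_h\to0$.

*(i) implies (iii).* For $u\in\mathcal U_k$ let $N:=\int_0^1\theta\cdot dW$, where $\theta$ is a unit vector with $z(u)=|z(u)|\,\theta$. By (10) and (13) with $\gamma=\lambda I$, the risk term in (8) is at least

$$\lambda\,\mathbb E[M^uN]=\lambda\,\mathbb E\int_0^1|z(u_s)|\,ds .$$

Hence $G_k(\ell,z)\ge\min_U(\ell+\lambda|z|)$, and the comparison principle yields $V_k\ge v_\lambda$.

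*Each of (ii) and (iii) implies (iv).* The control $u=0$ shows $V_\infty(0,0)\le0$. Under (iii) the reverse inequality is immediate. Under (ii), note that for $X_0=0$ the variables $X_T$ are bounded in $L^2$. They satisfy $\mathcal E_\lambda(X_T)\ge0$, as the choice $\theta=(1,0,\dots,0)$ shows.

*(iv) implies (i).* Let $\chi\in C_c(\mathbb R)$ with $0\le\chi\le1$, and let $\psi$ be a primitive of $\chi$. The control $u_s:=\mathbb E[\chi(W_1^1)\mid\mathcal F_s]$ has $M^u=\psi(W^1_1)-\mathbb E\psi(W_1^1)$ and $\mathbb E\int_0^1u_s\,ds=\int\chi\varphi$. In the test problem $S(u)=0$. So $G_\infty(\ell,z)=0$ and (10) give

$$\max_{\nu\in\mathcal N}\int_{\mathbb R}\big(\gamma_\nu(\Phi(y))-\lambda\varphi(y)\big)\chi(y)\,dy\ge0\qquad\text{for every such }\chi .$$

The integral is affine and continuous in $\nu$ and in $\chi\in L^1$, and $\mathcal N$ is compact and convex. By the minimax theorem, a single $\nu$ makes the integral nonnegative for all $\chi$. This means $\gamma_\nu\ge\lambda I$. □

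**Corollary 21.** *Suppose that there is a constant $C$ such that one of the two bounds*

$$\rho_h(\mathbb 1_A)\le(1+C\sqrt h)\,P(A),\qquad\rho_h(-\mathbb 1_A)\le-(1-C\sqrt h)\,P(A)$$

*holds for all $h$ and all events $A$. Then $\kappa_*=0$, and $V_\infty(0,0)<0$ in (12) for every $\lambda>0$. This applies to the rescaled Average Value-at-Risk and to every mixture.*

*Proof.* For $\nu\in\mathcal N_h$ and $P(A)=1-p$, identity (10) gives $\gamma_\nu(p)\le D_h(\mathbb 1_A)=D_h(-\mathbb 1_{A^c})$. This is at most $C(1-p)$ under the first bound and at most $Cp$ under the second. The estimate passes to $\mathcal N$ and excludes $\gamma_\nu\ge\lambda I$ for $\lambda>0$. Example 8(a) satisfies the first bound, because $\alpha_h=o(\sqrt h)$. Example 8(b) satisfies the second. □

### 4.2 One additional decision per period

The last step in the proof of Theorem 20 uses continuous control. We now show that a single revision of the action within the period already produces a gain.

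**Proposition 22.** *Let $\kappa\,\mathrm{Leb}\notin\mathcal N$ and $2\le k\le\infty$. Suppose that $z_0>0$ and that a continuous curve $u(\varepsilon)\in U$, defined for $\varepsilon$ in a neighborhood of zero, satisfies*

$$|z(u(\varepsilon))|=z_0(1+\varepsilon)+o(\varepsilon),\qquad\ell(u(\varepsilon))=\ell_0-\kappa z_0\varepsilon+o(\varepsilon).$$

*Then $G_k(\ell,z)<\ell_0+\kappa z_0$.*

For smooth data on a Euclidean action set, such a curve passes through every interior minimizer of $\ell+\kappa|z|$ at which $|z|$ and its gradient are nonzero. In all these cases $G_k<G_1$.

*Proof.* Let $s:=1/k$ for finite $k$ and $s:=1/2$ otherwise. Write $N=\xi+\xi'$ with independent centered Gaussians of variances $s$ and $1-s$.

*Step 1: choice of a direction.* The set $\mathcal N^\kappa:=\{\nu\in\mathcal N:\nu([0,1])=\kappa\}$ is nonempty, compact and convex. None of its elements restricts to $\kappa\,\mathrm{Leb}$ on $(0,1)$. By the Hahn–Banach theorem there is a continuous function $r$, vanishing at $0$ and $1$, with

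$$\max_{\nu\in\mathcal N^\kappa}\int r\,d\nu<\kappa\int_0^1r(\alpha)\,d\alpha.\tag{14}$$

For $\chi\in C_c(\mathbb R)$, the function $y\mapsto\mathbb E[\chi(\xi)\mid N=y]$ is the convolution of $\chi$ with a Gaussian density of variance $s(1-s)$, evaluated at $sy$. These functions are dense in $C_0(\mathbb R)$, since the Fourier transform of a Gaussian has no zeros. The inequality (14) is strict, so we may assume

$$r(\alpha)=(1-s)\,\mathbb E\big[\chi(\xi)\mid N=\Phi^{-1}(\alpha)\big].$$

Then $\int_0^1r(\alpha)\,d\alpha=(1-s)\,\mathbb E\chi(\xi)$.

*Step 2: the variation of the risk.* Let $Y:=\chi(\xi)\,\xi'$. For $\varepsilon>0$ define

$$r_\varepsilon(\alpha):=\frac{R_\alpha(N+\varepsilon Y)-1}\varepsilon\quad(0<\alpha<1),\qquad r_\varepsilon(0):=r_\varepsilon(1):=0 .$$

By Lemma 5, $|r_\varepsilon|\le\|\chi\|_\infty$. By convexity, $r_\varepsilon$ decreases as $\varepsilon\downarrow0$.

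Let $y=\Phi^{-1}(\alpha)$. The dual formula for $\mathrm{AV@R}_\alpha(N)$ has the unique maximizer $\mathbb 1_{\{N>y\}}$. The limit of $r_\varepsilon(\alpha)$ is therefore $\mathbb E[Y\mathbb 1_{\{N>y\}}]/\varphi(y)$. If $\varphi_{1-s}$ denotes the density of $\xi'$, then

$$\mathbb E\big[Y\mathbb 1_{\{N>y\}}\big]=(1-s)\,\mathbb E\big[\chi(\xi)\,\varphi_{1-s}(y-\xi)\big]=\varphi(y)\,r(\alpha).$$

Hence $r_\varepsilon\downarrow r$ on $[0,1]$.

Let $\chi$ be supported in $[-K,K]$, and take $\varepsilon$ so small that $(1+\varepsilon\|\chi\|_\infty)^2(1-s)\le1$. On $\{|\xi|>K\}$ we have $N+\varepsilon Y=N$. Elsewhere $|N+\varepsilon Y|\le K+|\xi'|/\sqrt{1-s}$. Thus $P(|N+\varepsilon Y|>K+y)\le4e^{-y^2/2}$ for $y\ge0$. By Lemma 5(iii), $r_\varepsilon$ is upper semicontinuous on $[0,1]$.

The functions $\nu\mapsto(\nu([0,1])-\kappa)/\varepsilon+\int r_\varepsilon\,d\nu$ are consequently upper semicontinuous on the compact set $\mathcal N$. As $\varepsilon\downarrow0$ they decrease to $\int r\,d\nu$ on $\mathcal N^\kappa$ and to $-\infty$ elsewhere. Their maxima converge to the maximum of the limit, that is,

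$$\max_{\nu\in\mathcal N}\int(1+\varepsilon r_\varepsilon)\,d\nu=\kappa+\varepsilon\max_{\nu\in\mathcal N^\kappa}\int r\,d\nu+o(\varepsilon).\tag{15}$$

*Step 3: the control.* Realize $\xi$ as $z(u(0))\cdot W_s/z_0$. Let $\hat u\in\mathcal U_k$ use $u(0)$ on $[0,s)$ and $u(\varepsilon\chi(\xi))$ on $[s,1]$. Its expected running cost is $\ell_0-\kappa z_0\varepsilon\int_0^1r+o(\varepsilon)$.

The variable $M^{\hat u}$ has the law of $z_0\xi+|z(u(\varepsilon\chi(\xi)))|\,\xi'$. Lemma 5(i) and (ii) give $R_\alpha(M^{\hat u})\le z_0(1+\varepsilon r_\varepsilon(\alpha))+o(\varepsilon)$, uniformly in $\alpha$.

Further, $S(\hat u)\le z_0$ for small $\varepsilon$. For $k=\infty$, and for the term $j=0$ in Definition 12, this follows from $z_*\le z_0$. The squares of the terms with $j\ge1$ are at most $z_0^2(k-1+O(\varepsilon))/k$.

Now (8) and (15) yield

$$G_k(\ell,z)\le\ell_0+\kappa z_0+\varepsilon z_0\Big(\max_{\nu\in\mathcal N^\kappa}\int r\,d\nu-\kappa\int_0^1r\Big)+o(\varepsilon).$$

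The bracket is negative by (14). □

### 4.3 The characterization

We call $(\rho_h)$ *manipulation-proof* if $V_{k,h}\to v_\kappa$ locally uniformly for every control problem and every $k\le\infty$. The next theorem does not presuppose a risk profile.

**Theorem 23** (Manipulation-proof risk measures). *For a family of law invariant, coherent risk measures which satisfies Assumption 2, the following are equivalent.*

*(i) The family is manipulation-proof.*

*(ii) For at least one $k\in\{2,3,\dots,\infty\}$, we have $V_{k,h}(0,0)\to0$ in the test problem (12) with $\lambda=\kappa$.*

*(iii) There are $\nu_h\in\mathcal N_h$ which converge weakly to $\kappa\,\mathrm{Leb}$.*

*(iv) There are $\varepsilon_h\to0$ such that $\rho_h^{0:T}(Y)\ge\mathcal E_\kappa(Y)-\varepsilon_h\|Y\|_2$ for all $Y\in L^2(\mathcal F_T)$.*

*Proof.* By Remark 7, each statement holds if and only if it holds along every subsequence with a risk profile. We may thus assume that there is a profile $\mathcal N$. Then (iii) says $\kappa\,\mathrm{Leb}\in\mathcal N$, which by Lemma 19 means $\kappa_*=\kappa$.

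By Theorem 20 this is equivalent to (iv), and it implies $V_k\ge v_\kappa$. Since $V_k\le v_\kappa$ always holds, (i) follows from Theorem 15. Clearly (i) implies (ii).

If (iii) fails, apply Proposition 22 to the test problem with $u(\varepsilon)=(1+\varepsilon)/2$, $z_0=1/2$ and $\ell_0=-\kappa/2$. It gives $V_k(0,0)<0$ for every $k\ge2$, so (ii) fails. □

**Corollary 24.** *The Entropic Value-at-Risk $\mathrm{EV@R}_{\beta h}$ and the Wang transform are manipulation-proof. If $\kappa>0$, then the rescaled Average Value-at-Risk and the mixtures of Example 8 are not, and they fail already for $k=2$.*

*Proof.* By Example 8(d), the Wang transform satisfies (iii). For $\kappa=\sqrt{2\beta}$ it is dominated by $\mathrm{EV@R}_{\beta h}$, which has the same $\kappa$. We may therefore choose the set $\mathcal K_h$ of $\mathrm{EV@R}_{\beta h}$ to contain the representing measure of the Wang transform. Then (iii) holds again. The negative statements follow from Corollary 21, Lemma 19 and Theorem 23. □

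## 5 Summary

This paper determines the continuous time limits of risk-averse diffusion control problems in which decisions are more frequent than risk assessments. It covers law invariant, coherent risk measures with Gaussian scaling, bounded Lipschitz coefficients and compact action sets.

With one decision per period, the risk measure enters the limit only through the coefficient $\kappa$. With two or more, the limit depends on the risk profile. The equation with driver $\kappa|z|$ remains valid for all problems exactly if the profile contains the uniform distribution of mass $\kappa$.

This criterion gives a control theoretic reason to prefer the Entropic Value-at-Risk to the rescaled Average Value-at-Risk and to mixtures with the expectation. The Wang transform shares this advantage.

## A Appendix

### Proof of Lemma 10

Fix $h$ and a uniformly continuous $f$. Let $Y^{x,u}:=\int_0^hc(X_s,u_s)\,ds+f(X_h)$ with $X_0=x$. For each $\delta>0$ we have $|f(y)-f(y')|\le\delta+C_\delta|y-y'|$. The coefficients are bounded, so $\|Y^{x,u}-f(x)\|_q\le C\sqrt q$. By the estimate in the proof of Lemma 3, $\mathcal T_hf-f$ is bounded.

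For $|x-y|\le1$ let $\Delta:=|Y^{x,u}-Y^{y,u}|$. Then $\|\Delta\|_q\le C\sqrt q$, and $\mathbb E\Delta\to0$ as $|x-y|\to0$, uniformly in $u$. For $\alpha\le1-\delta$ we have $\mathrm{AV@R}_\alpha(\Delta)\le\mathbb E\Delta/\delta$. For $\alpha>1-\delta$, inequality (3) gives $\mathrm{AV@R}_\alpha(\Delta)\le\epsilon(\delta)\,\mathrm{AV@R}_\alpha(N^2)$, where $\epsilon(\delta)\to0$ as $\delta\to0$. Hence

$$|\rho_h(Y^{x,u})-\rho_h(Y^{y,u})|\le\rho_h(\Delta)\le\mathbb E\Delta/\delta+\epsilon(\delta)\,\rho_h(N^2).$$

So $x\mapsto\rho_h(Y^{x,u})$ is uniformly continuous, uniformly in $u$. In particular $\mathcal T_hf$ is uniformly continuous.

Let $f_i:=\mathcal T_h^{\,n-i}\Psi$. For an admissible control put $J_i:=\rho_h^{t_i:T}\big(\int_{t_i}^Tc\,ds+\Psi(X_T)\big)$. Translation equivariance gives

$$J_i=\rho_h\Big(\int_{t_i}^{t_{i+1}}c\,ds+J_{i+1}\,\Big|\,\mathcal F_{t_i}\Big).$$

Given the path up to $t_i$, the shifted control is admissible. The conditional law of the shifted state and control is that of the system started at $X_{t_i}$ under the shifted control (Claisse et al., 2016). Backward induction thus shows $J_i\ge f_i(X_{t_i})$.

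Conversely, let $\varepsilon>0$. By the equicontinuity above, $\mathbb R^d$ has a countable Borel partition such that, on each cell, a single one-period control is $\varepsilon$-optimal for $\mathcal T_hf_{i+1}$. Concatenating these controls gives an admissible control with $J_i\le f_i(X_{t_i})+(n-i)\varepsilon$. □

### Proof of Theorem 15

*Comparison.* Write $H(x,\nabla f(x),\nabla^2f(x)):=G_k(\ell^f_x,z^f_x)$. Inequality (6) passes to the limit. So $H$ is continuous, nondecreasing in the Hessian, and Lipschitz in gradient and Hessian uniformly in $x$.

By (6), differences of $H$ are bounded by the largest corresponding difference of the linear operators $\ell$, plus a first order term with Lipschitz coefficients. Hence $-H$ satisfies the structure condition (3.14) of Crandall et al. (1992), see their Example 3.6. Their Theorem 8.2 and its proof give comparison on bounded cylinders: an upper semicontinuous subsolution lies below a lower semicontinuous supersolution if it does so on the parabolic boundary.

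Let $\overline V$ be a subsolution and $\underline V$ a supersolution on the whole space. Suppose that $\overline V-\underline V$ is bounded above, and nonpositive at time $T$. For a large constant $C$ and any $\delta>0$, the function

$$\overline V-\delta\big(\sqrt{1+|x|^2}+C(T-t)\big)$$

is a subsolution, and it lies below $\underline V$ for large $|x|$. Comparison on a large cylinder and $\delta\to0$ give $\overline V\le\underline V$. This proves uniqueness. The argument applies equally to equation (1) with any coefficient $\lambda\ge0$.

*Bounds.* Extend $V_{k,h}(T-jh,\cdot):=\mathcal T_h^{\,j}\Psi$ to the grid points in $[-1,T]$. For $\varepsilon>0$, mollification gives a function $\Psi_\varepsilon$ with $|\Psi_\varepsilon-\Psi|\le\varepsilon$ whose derivatives of orders one to three are bounded. Proposition 11 and (6) give $|\mathcal T_h\Psi_\varepsilon-\Psi_\varepsilon|\le C_\varepsilon h$. Therefore

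$$|V_{k,h}(t,x)-\Psi(x)|\le2\varepsilon+C_\varepsilon(T-t).$$

Let $\overline V(t,x)$ and $\underline V(t,x)$ be the upper and lower limits of $V_{k,h}(t',x')$ as $h\to0$ and $(t',x')\to(t,x)$. Both differ from $\Psi$ by a bounded function, and both equal $\Psi$ at time $T$.

*The equation.* Let $f$ be smooth, and let $\overline V-f$ have a strict local maximum at $(t,x)$ with $-1<t<T$. We modify $f$ away from this point so that the maximum is strict and global, and so that $f$ equals $\Psi_1+\sqrt{1+|\cdot|^2}$ plus a constant outside a compact set.

Along a subsequence, the maximizers $(t_h,x_h)$ of $V_{k,h}-f$ over grid times and $\mathbb R^d$ converge to $(t,x)$. Monotonicity of $\mathcal T_h$ and Proposition 11 give, with $f_h:=f(t_h+h,\cdot)$,

$$f(t_h,x_h)\le\mathcal T_hf_h(x_h)=f(t_h+h,x_h)+h\,G_{k,h}\big(\ell^{f_h}_{x_h},z^{f_h}_{x_h}\big)+o(h).$$

Divide by $h$ and use Theorem 14 and (6). We obtain $\partial_tf+H(x,\nabla f,\nabla^2f)\ge0$ at $(t,x)$, so $\overline V$ is a subsolution. In the same way $\underline V$ is a supersolution.

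Comparison gives $\overline V\le\underline V$ on $[0,T]\times\mathbb R^d$. The two limits thus coincide, which is the asserted locally uniform convergence. □
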